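# Sharp Fast Rates for Reinforcement Learning with Continuous Actions Under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline policy learning in infinite-horizon partially observable Markov decision processes (POMDPs) with continuous actions, unmeasured confounders and proxy variables. Li et al. (2025) obtained regret of order $\sqrt{p/n}$ for $p$ policy parameters and $n$ trajectories. We construct an estimator that attains the root-$n$ rate without completeness or well-posedness conditions, and that automatically does better for smooth policy classes. For analytic classes, including the usual Gaussian and Beta policies, its regret is polynomially smaller than root-$n$ in every environment whose bridge functions are realizable. Under quadratic growth of the value, with effective sample size $N$, the minimax regret is of order $\log^2N/N$ for an interior optimum and $\log^4N/N$ when the optimum may approach the boundary. For $\beta$-Hölder classes with an interior optimum it is of order $N^{-\max\{1/2,\,1-1/\beta\}}$. The lower bounds match these rates, including the logarithms, and hold for every trajectory length.

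## 1 Introduction

Offline reinforcement learning seeks a good decision rule from trajectories that have already been recorded. In medicine and the social sciences, the recorded actions often depend on information missing from the data. Methods that treat the observations as the full state are then biased.

Proximal causal inference corrects this bias through proxies and bridge functions (Miao et al., 2018; Kallus et al., 2021). It has been applied to confounded POMDPs for policy evaluation (Shi et al., 2022; Bennett and Kallus, 2024), pessimistic policy learning (Lu et al., 2022; Hong et al., 2024) and policy gradients (Hong et al., 2023). Related methods address transfer between populations (Liao et al., 2026). Li et al. (2025) treat continuous actions over an infinite horizon, and their Theorem 4.3 bounds the in-class regret by $O(\sqrt{p/n})$. To our knowledge, no regret bound for confounded POMDPs with general bridge classes is faster than $n^{-1/2}$.

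Faster rates are known without confounding (Luedtke and Chambaz, 2017; Hu et al., 2021; Duan and Wainwright, 2024; Wang et al., 2026). With continuous actions, they rest on curvature together with an estimation error that changes little between nearby decisions. Proxies put the second property in doubt. A bridge function solves an inverse problem, so nearby policies can have very different bridges. Hong et al. (2023) control gradients by assuming additional gradient bridges and a bound on ill-posedness. We ask what is possible with the ordinary bridges alone, and make three contributions.

First, we propose to fit the polynomial of lowest degree through a confidence band for the policy value, and then to maximize it. This rule competes at the root-$N$ rate with every policy covered by the data. Under the coverage conditions of Li et al. (2025), the factor $\sqrt p$ disappears.

Second, we prove that the same rule attains fast rates without knowing the smoothness or the curvature. For analytic policy classes, it beats the root-$N$ rate by a power of $N$ with no curvature assumption.

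Third, we prove matching lower bounds. Under quadratic growth, the minimax rates are as follows.

| Policy class | Location of the optimum | Minimax regret |
|---|---|---|
| Analytic | interior | $\log^2N/N$ |
| Analytic | unrestricted | $\log^4N/N$ |
| $\beta$-Hölder, $\beta>2$ | interior | $N^{-(\beta-1)/\beta}$ |
| $\beta$-Hölder, $1\le\beta\le2$ | interior | $N^{-1/2}$ |

In particular, the rate $1/N$ is not uniformly attainable, even for a Gaussian policy with one parameter.

Several ingredients are borrowed. The band is the minimax value interval of Jiang and Huang (2020), combined with the two-bridge identification of Kallus et al. (2021) and Shi et al. (2022). Choosing the simplest fit within the noise level is the discrepancy principle of numerical differentiation (Hanke and Scherzer, 2001). Converting a Lipschitz error and a growth condition into regret is standard; see Wang et al. (2026). The exponent $(\beta-1)/\beta$ is familiar from derivative-free optimization (Polyak and Tsybakov, 1990; Loginov et al., 2026). Our lower bound shows that confounding makes offline learning as hard as optimization with an adversarial error of size $N^{-1/2}$, although the data are random.

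## 2 Preliminaries

We use the causal model in the left panel of Figure 1 of Li et al. (2025). It has a hidden state $S_t$, an observed state $O_t$, a reward proxy $W_t$, an action $A_t\in\mathcal A\subset\mathbb R^d$ and a reward with $|R_t|\le R_{\max}$. Starting from $(S_0,O_0)\sim\nu$, the variables are generated in the order
$$
W_t\mid S_t,O_t;\qquad A_t\mid S_t,O_t;\qquad R_t\mid S_t,O_t,W_t,A_t;\qquad (S_{t+1},O_{t+1})\mid S_t,O_t,A_t .
$$
Each kernel is time-invariant and depends on the past only through the listed variables. The action kernel is the unknown behavior policy $\pi^b$, and the transition kernel is $\mathbf P$. The data are $n$ independent copies of $\{(O_t,W_t,A_t,R_t)_{t=0}^T,O_{T+1},W_{T+1}\}$, with $T\ge1$.

The target class is $\Pi=\{\pi_\zeta:\zeta\in Z\}$, where $Z\subset\mathbb R^p$ is compact with diameter $D$ and $\pi_\zeta(\cdot\mid o)$ is a density. The map $\zeta\mapsto\pi_\zeta$ is continuous in the norm
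$$
\|\pi\|=\sup_o\int|\pi(a\mid o)|\,da .
$$
For a discount factor $\gamma\in(0,1)$, define
$$
J(\zeta)=\mathbb E_{\pi_\zeta}\sum_{t\ge0}\gamma^tR_t,\qquad \operatorname{Reg}(\zeta)=\max_ZJ-J(\zeta),\qquad Z^*=\operatorname*{arg\,max}_ZJ .
$$
Let $d^\zeta=(1-\gamma)\sum_{t\ge0}\gamma^t\operatorname{Law}_{\pi_\zeta}(S_t,O_t,A_t)$. Expectations without a subscript refer to the behavior policy. We write $H_t=(O_{t-1},A_{t-1},O_t,A_t)$ and $q(o,w,\pi)=\int q(o,w,a)\pi(a\mid o)\,da$.

Let $\mathbb E_{\mathcal D}$ denote the average over trajectories and over $t=1,\dots,T$. We allow two sampling schemes.

* **General sampling.** Nothing more is assumed. We set $N=n$, and $\mathbb E_0$ averages over the $n$ pairs $(O_0,W_0)$.
* **Mixing sampling.** The law $\nu$ is invariant for the behavior chain $P_b$ of $(S_t,O_t)$, and
$$1+\sum_{t\ge1}\sup_{x,x'}\|P_b^t(x,\cdot)-P_b^t(x',\cdot)\|_{\rm TV}\le t_{\rm mix}.$$
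We set $N=nT/t_{\rm mix}^2$, and $\mathbb E_0$ averages over the pairs $(O_t,W_t)$ with $1\le t\le T$.

## 3 Methodology

Section 3.1 recalls how two bridge functions identify the policy value. Section 3.2 turns this into a confidence band, and Section 3.3 uses the band to select a policy.

### 3.1 Identification Results

A *$Q$-bridge* for $\pi_\zeta$ is a function $Q^\zeta$ satisfying
$$
\mathbb E[Q^\zeta(o,W_t,a)\mid S_t=s,O_t=o]=\mathbb E_{\pi_\zeta}\Big[\sum_{j\ge0}\gamma^jR_{t+j}\,\Big|\,S_t=s,O_t=o,A_t=a\Big].
$$
A *weight bridge* is a function $e^\zeta$ such that, for every bounded $h$,
$$
\frac1T\sum_{t=1}^T\mathbb E[e^\zeta(H_t)h(S_t,O_t,A_t)]=\int h\,\mathrm d d^\zeta. \tag{3.1}
$$
Li et al. (2025) call $e^\zeta$ the direction function. Neither bridge needs to be unique. Define
$$
\begin{aligned}
\delta_t(\zeta,q)&=R_t+\gamma q(O_{t+1},W_{t+1},\pi_\zeta)-q(O_t,W_t,A_t),\\
\mathcal L_\zeta(q,f)&=\mathbb E[q(O_0,W_0,\pi_\zeta)]+\frac1{(1-\gamma)T}\sum_{t=1}^T\mathbb E[f(H_t)\delta_t(\zeta,q)].
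\end{aligned}
$$
The next statement is the usual doubly robust identity, written for this model.

**Proposition 3.1.** *Let $q$ and $f$ be bounded. If a bounded $Q$-bridge exists, then $\mathcal L_\zeta(Q^\zeta,f)=J(\zeta)$. If a bounded weight bridge exists, then $\mathcal L_\zeta(q,e^\zeta)=J(\zeta)$.*

### 3.2 Minimax Estimation

Fix function classes $\mathcal Q$ and $\mathcal F$. We call $\zeta$ *covered* if $\mathcal F$ contains a weight bridge for $\pi_\zeta$, and write $Z_c\subset Z$ for the unknown set of covered parameters. Set
$$
\hat{\mathcal L}_\zeta(q,f)=\mathbb E_0[q(O,W,\pi_\zeta)]+\frac{\mathbb E_{\mathcal D}[f(H_t)\delta_t(\zeta,q)]}{1-\gamma},
$$
$$
\underline J(\zeta)=\sup_{f\in\mathcal F}\inf_{q\in\mathcal Q}\hat{\mathcal L}_\zeta(q,f),\qquad
\overline J(\zeta)=\inf_{f\in\mathcal F}\sup_{q\in\mathcal Q}\hat{\mathcal L}_\zeta(q,f). \tag{3.2}
$$
If $\mathcal Q$ contains the $Q$-bridges, then up to sampling error these functions enclose $J$ everywhere and agree with it on $Z_c$.

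### 3.3 Policy Learning

The endpoints in (3.2) may oscillate rapidly in $\zeta$. The true value inherits the smoothness of the policy class, whatever the quality of the proxies. We therefore smooth the band before optimizing.

**Algorithm 1 (lowest-degree policy learning).** The inputs are the data and a tolerance $\varepsilon>0$.

1. Compute $\underline J$ and $\overline J$.
2. Find a real polynomial $\hat g$ of least total degree with $\underline J-2\varepsilon\le\hat g\le\overline J+2\varepsilon$ on $Z$.
3. Let $\hat Z$ be the closure of $\{\zeta\in Z:\overline J(\zeta)-\underline J(\zeta)\le2\varepsilon\}$.
4. Return a maximizer $\hat\zeta$ of $\hat g$ over $\hat Z$.

If no polynomial is feasible or $\hat Z$ is empty, return any point. Step 3 excludes policies about which the data say too little. Step 2 controls the derivative of the estimation error, because a small polynomial of low degree cannot be steep.

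## 4 Theoretical Results

We first give a general regret bound, then the fast rates, and finally the lower bounds. Proofs are in the Supplementary Material. The symbol $\mathcal N$ denotes a covering number, in the supremum norm for $\mathcal Q$ and $\mathcal F$ and in $\|\cdot\|$ for $\Pi$.

**Assumption 1 (Realizability).** Functions in $\mathcal Q$ are bounded by $q_{\max}$, and functions in $\mathcal F$ by $f_{\max}\ge1$. For every $\zeta\in Z$, the class $\mathcal Q$ contains a $Q$-bridge.

**Assumption 2 (Complexity).** The following quantity is finite:
$$
\mathfrak C=\Big(\int_0^1\sqrt{\log\mathcal N(uq_{\max},\mathcal Q)+\log\mathcal N(uf_{\max},\mathcal F)+\log\mathcal N(u,\Pi)}\,du\Big)^2 .
$$

For $\delta\in(0,1)$ and a sufficiently large universal constant $C_0\ge4$, we run Algorithm 1 with
$$
\varepsilon=C_0B\sqrt{\frac{\mathfrak C+\log(2/\delta)}N},\qquad B=\frac{(R_{\max}+q_{\max})f_{\max}}{1-\gamma}.
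$$
Theorems 4.1 and 4.2 also hold for any larger tolerance.

**Theorem 4.1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, we have $J(\zeta)-J(\hat\zeta)\le8\varepsilon$ for every $\zeta\in Z_c$.*

A Lipschitz policy class contributes $O(p)$ to $\mathfrak C$. Under full coverage, this contribution is already accounted for by $\mathcal F$. Let $\nu_O$ be the law of $O_0$, and let $\bar d_O$ be the average law of $O_1,\dots,O_T$.

**Proposition 4.1.** *Suppose that $Z_c=Z$, that $\nu_O\ge c_0\bar d_O$ for some $c_0>0$, and that $\bar d_O$ has full support. Suppose also that each map $o\mapsto\pi_\zeta(\cdot\mid o)$ is continuous into $L^1$. Then*
$$\mathcal N(u,\Pi)\le\mathcal N\big(c_0(1-\gamma)u/4,\ \mathcal F\big).$$

To compare with Li et al. (2025), take $\mathcal Q$ and $\mathcal F$ to be balls of known radius in their function spaces, large enough to contain the bridges. Their Theorem 4.3 lists their Assumptions 1–8. It is derived from a uniform value error bound, and their value error bound (their Theorem 4.2) also requires Assumptions 9 and 10.

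Their Assumption 9 gives $Z_c=Z$, Assumption 10 supplies $c_0$, and Assumption 8 bounds the entropies of $\mathcal Q$ and $\mathcal F$. For policies continuous in $o$, the regret is therefore $O(n^{-1/2})$ with no factor $\sqrt p$, and $O((nT)^{-1/2})$ under mixing. We do not use their completeness condition, their well-posedness constant $\kappa$, or their auxiliary bridge $\xi^\pi$.

The fast rates involve three further conditions. None is an input to Algorithm 1.

**Assumption 3 (Smoothness).** The set $Z$ is convex with nonempty interior, and one of the following holds.

(a) The map $\zeta\mapsto\pi_\zeta$ extends holomorphically to $\{\zeta\in\mathbb C^p:\operatorname{dist}(\zeta,Z)<\rho\}$, with $\|\pi_\zeta\|\le M$ there.

(b) For some $\beta\ge1$, the map has $m_\beta=\lceil\beta\rceil-1$ derivatives bounded by $M$, and its derivative of order $m_\beta$ is $(\beta-m_\beta)$-Hölder with constant $M$.

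**Assumption 4 (Growth).** For some $\mu>0$ and $\theta>1$, we have $\operatorname{Reg}(\zeta)\ge\mu\operatorname{dist}(\zeta,Z^*)^\theta$ on $Z$.

**Assumption 5 (Coverage).** For some $r>0$, one of the following holds.

(a) Every point of $\mathbb R^p$ within distance $r$ of $Z^*$ belongs to $Z_c$.

(b) We have $Z_c=Z$, and $Z$ contains a ball of radius $r$.

Assumption 3 restricts only the class chosen by the analyst. Gaussian and Beta densities are holomorphic $L^1$-valued functions of their parameters. Part (a) therefore holds for the linear-index policies of Li et al. (2025) when observations are bounded and scale or shape parameters stay away from zero. It also holds for networks with analytic activations.

Assumption 4 allows nonconcave values and multiple optima. Assumption 5(a) needs coverage only near the optimum, whereas 5(b) allows an optimum on the boundary.

**Theorem 4.2.** *Suppose Assumptions 1, 2 and 4 hold. With probability at least $1-\delta$,*
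$$
\operatorname{Reg}(\hat\zeta)\le\min\Big\{8\varepsilon,\ \big(\Lambda^\theta/\mu\big)^{1/(\theta-1)}\Big\},
$$
*where*

*(i) $\Lambda=C\varepsilon\ell/r$ under Assumptions 3(a) and 5(a);*

*(ii) $\Lambda=C\varepsilon\ell^2/r$ under Assumptions 3(a) and 5(b);*

*(iii) $\Lambda=C'(\varepsilon+\varepsilon^{1-1/\beta})/r$ under Assumptions 3(b) and 5(a), with $\beta>1$.*

*Here $C$ is universal, $C'$ depends only on $(Z,\beta,M,\gamma,R_{\max})$, and*
$$
\ell=k_0\log(e+k_0\sqrt N),\qquad k_0=\frac{C_\Pi}{1-\gamma}\log\frac e{1-\gamma},
$$
*with $C_\Pi$ depending only on $M$ and $D/\rho$. In cases (i) and (iii), on the same event, $\|\nabla\hat g-\nabla J\|_2\le\Lambda$ at the center of every covered ball of radius $r$.*

For $\theta=2$, case (i) reads
$$
\operatorname{Reg}(\hat\zeta)\lesssim\frac{B^2\{\mathfrak C+\log(2/\delta)\}}{\mu r^2}\cdot\frac{\ell^2}{N}=O\Big(\frac{\log^2N}{N}\Big).
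$$
For analytic classes, some growth condition always holds. This gives an improvement that requires no curvature assumption.

**Corollary 4.1.** *Suppose Assumptions 1, 2 and 3(a) hold, $Z_c=Z$, and $Z$ is semialgebraic, for example a box or a ball. Then there is $c>0$, depending on the environment, such that for each fixed $\delta$ we have $\operatorname{Reg}(\hat\zeta)=O(N^{-1/2-c})$ with probability at least $1-\delta$.*

For the lower bounds, take $Z=[-1,1]$ and let $\varpi_\zeta$ be the $\mathrm{Beta}(3+\zeta,3-\zeta)$ density. We use three classes.

* The *Beta class* is $\pi_\zeta(\cdot\mid o)=\varpi_\zeta$.
* The *Gaussian class* is $\pi_\zeta(\cdot\mid o)=\mathrm N(\zeta,1)$.
* The *Hölder class* has $\mathcal A=[-1,1]$ and, with $\omega\in\{1,2,\dots\}$ a coordinate of $o$,
$$\pi_\zeta(a\mid o)=\tfrac12\varpi_\zeta(|a|)\{1+\operatorname{sign}(a)\,\omega^{-\beta}\sin(\omega\zeta)\}.$$

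The first two satisfy Assumption 3(a). The third satisfies Assumption 3(b), because the functions $\omega^{-\beta}\sin(\omega\,\cdot)$ have uniformly bounded $\beta$-Hölder norms.

**Theorem 4.3.** *Fix $\gamma\in(0,1)$, an even integer $\theta\ge2$, and one of the following cases:*

*(i) the Beta or Gaussian class, Assumption 5(a), and $\Omega=\log(nT)$;*

*(ii) the Beta or Gaussian class, Assumption 5(b), and $\Omega=\log^2(nT)$;*

*(iii) the Hölder class, Assumption 5(a), and $\Omega=(nT)^{1/(2\max\{\beta,\theta\})}$.*

*There are classes $\mathcal Q,\mathcal F$ and positive constants $R_{\max},\mu,c,N_0$, all independent of $(n,T)$, with the following property. Whenever $nT\ge N_0$, there are two environments with $Z_c=Z$ that satisfy Assumptions 1, 2 and 4, the stated coverage condition with $r=1/2$, and mixing sampling with $t_{\rm mix}=4$. For every possibly randomized estimator $\tilde\zeta\in Z$, one of these environments gives*
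$$
\mathbb P\bigg\{\operatorname{Reg}(\tilde\zeta)\ge c\Big(\frac{\Omega}{\sqrt{nT}}\Big)^{\theta/(\theta-1)}\bigg\}\ge\frac14 .
$$
*In case (i), every estimator of $J'(0)$ likewise has error at least $c\log(nT)/\sqrt{nT}$ with probability at least $1/4$ in one of them.*

Fix $\delta<1/4$ and an even $\theta$. Theorems 4.1–4.3 then determine the minimax $(1-\delta)$-quantile of the regret up to constants, for all $n$ and $T$ with $nT$ large. The table in Section 1 is the case $\theta=2$.

Case (iii) shows that curvature gives no uniform improvement when $\beta\le\theta$. Some smoothness beyond the Lipschitz condition of Li et al. (2025) is therefore needed. Case (i) shows that the minimax rate for the policy gradient is $\log N/\sqrt N$, although all policy values can be estimated simultaneously at rate $1/\sqrt N$.

## 5 Discussion

The two bridge functions used for policy evaluation already permit regret well below the root-$N$ rate. The attainable rate is governed by the smoothness of the policy class and the growth of the value, and one estimator adapts to both.

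Our sharpness claims concern the sample size and estimators that return a member of $\Pi$. We have not determined the optimal dependence on $\gamma$, $\mu$ or $\mathfrak C$. The hard environments use a proxy that weakens as $N$ grows, so they do not rule out the rate $1/N$ under an additional uniform well-posedness condition. Finally, Algorithm 1 solves semi-infinite linear programs and maximizes a polynomial. Attaining the same rates efficiently for large $p$ remains open.

## Supplementary Material

For a kernel $\pi$ and a bounded function $h$, write $(\pi h)(s,o)=\int h(s,o,a)\pi(a\mid o)\,da$. Let $\bar R(s,o,a)$ be the conditional mean reward. On the Banach space of complex kernels with norm $\|\cdot\|$, define
$$
\mathcal J(\pi)=\sum_{t\ge0}\gamma^t\,\nu\pi(\mathbf P\pi)^t\bar R .
$$
This power series is holomorphic on $\{\|\pi\|<1/\gamma\}$, and $J(\zeta)=\mathcal J(\pi_\zeta)$. In particular, $J$ is continuous. Summing the geometric series gives
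$$
|\mathcal J(\pi)|\le\frac{3R_{\max}}{1-\gamma}\qquad\text{whenever }\|\pi\|\le1+\frac{1-\gamma}2. \tag{S.1}
$$

### A Proofs of the General Bounds

**Proof of Proposition 3.1.** Put $\bar q(s,o,a)=\mathbb E[q(o,W_t,a)\mid S_t=s,O_t=o]$. The first term of $\mathcal L_\zeta$ equals $\nu\pi_\zeta\bar q$. The model gives
$$
\mathbb E[\delta_t(\zeta,q)\mid H_t,S_t]=(\bar R+\gamma\mathbf P\pi_\zeta\bar q-\bar q)(S_t,O_t,A_t).
$$
For $q=Q^\zeta$, this vanishes by the Bellman equation, and $\nu\pi_\zeta\bar q=J(\zeta)$. For $f=e^\zeta$, apply (3.1) and the identities
$$
\int\bar R\,\mathrm dd^\zeta=(1-\gamma)J(\zeta),\qquad\int(\bar q-\gamma\mathbf P\pi_\zeta\bar q)\,\mathrm dd^\zeta=(1-\gamma)\nu\pi_\zeta\bar q .
$$
The second follows by telescoping. ∎

**Lemma A.1.** *With probability at least $1-\delta$, we have $|\hat{\mathcal L}_\zeta(q,f)-\mathcal L_\zeta(q,f)|\le\varepsilon$ for all $(\zeta,q,f)\in Z\times\mathcal Q\times\mathcal F$.*

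*Proof.* Let $h_t$ be a fixed bounded function $h$ of the variables at times $t-1,t,t+1$. We claim that $\mathbb E_{\mathcal D}h$, once centered, has sub-Gaussian norm at most $C\|h\|_\infty/\sqrt N$. The same holds for $\mathbb E_0h$ when $h$ is a function of $(O,W)$. Under general sampling this is Hoeffding's inequality.

Under mixing sampling, reveal a trajectory one time step at a time, including its hidden states. Consider the Doob martingale of $\sum_th_t$ and its increment at time $u$.

* Terms with $t\le u-2$ contribute zero.
* The three terms with $|t-u|\le1$ contribute at most $6\|h\|_\infty$.
* For $t\ge u+2$, both conditional expectations are averages of $\mathbb E[h_t\mid S_{u+1},O_{u+1}]$. The oscillations of these functions sum to at most $2t_{\rm mix}\|h\|_\infty$.

There are $n(T+2)\le3nT$ increments in all, each at most $8t_{\rm mix}\|h\|_\infty$. Azuma's inequality proves the claim. Stationarity makes $\mathbb E_0$ unbiased in this scheme.

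Give $\Pi\times\mathcal Q\times\mathcal F$ the metric
$$\max\{\|\pi-\pi'\|,\ \|q-q'\|_\infty/q_{\max},\ \|f-f'\|_\infty/f_{\max}\}.$$
Its diameter is at most 2, and its entropy integral is at most $2\sqrt{\mathfrak C}$. Both integrands of $\hat{\mathcal L}$ are bounded by $2B$ and are $CB$-Lipschitz in this metric. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) bounds the oscillation of the centered process by $CB(\sqrt{\mathfrak C}+v)/\sqrt N$, with probability at least $1-2e^{-v^2}$. Applying the claim at one fixed index completes the proof. ∎

The remaining upper bounds are deterministic on this event. Let $P_k$ be a best uniform approximation to $J$ on $Z$ by polynomials of total degree at most $k$, and let $E_k$ be its error. The Stone–Weierstrass theorem gives $E_k\to0$.

**Proof of Theorem 4.1.** Substitute $q=Q^\zeta$, and then $f=e^\zeta$, in (3.2). Proposition 3.1 gives
$$
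\underline J\le J+\varepsilon,\quad\overline J\ge J-\varepsilon\quad\text{on }Z;\qquad\quad
\underline J\ge J-\varepsilon,\quad\overline J\le J+\varepsilon\quad\text{on }Z_c .
$$
Hence $Z_c\subset\hat Z$, and $P_k$ is feasible in Step 2 whenever $E_k\le\varepsilon$. Consequently,
$$
\deg\hat g\le k\ \text{ if }E_k\le\varepsilon,\qquad\quad|\hat g-J|\le3\varepsilon\ \text{ on }Z_c. \tag{S.2}
$$
At a point where $\overline J-\underline J\le2\varepsilon$, we have $\hat g\le\underline J+4\varepsilon\le J+5\varepsilon$. By continuity, $\hat g\le J+5\varepsilon$ on $\hat Z$. For $\zeta\in Z_c$, it follows that
$$
J(\zeta)\le\hat g(\zeta)+3\varepsilon\le\hat g(\hat\zeta)+3\varepsilon\le J(\hat\zeta)+8\varepsilon.\qquad∎
$$

**Proof of Proposition 4.1.** By (3.1), the $O$-marginal of $d^\zeta$ has a density $w_\zeta$ with respect to $\bar d_O$. The time-zero term of $d^\zeta$ gives $w_\zeta\ge(1-\gamma)c_0$.

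Put $\xi=\|e^\zeta-e^{\zeta'}\|_\infty$. Subtract the two instances of (3.1), using $h=1_E(o)\operatorname{sign}(w_\zeta\pi_\zeta-w_{\zeta'}\pi_{\zeta'})$ for arbitrary measurable $E$. This gives
$$
\int|w_\zeta(o)\pi_\zeta(a\mid o)-w_{\zeta'}(o)\pi_{\zeta'}(a\mid o)|\,da\le\xi\qquad\text{for }\bar d_O\text{-almost every }o.
$$
Thus $|w_\zeta-w_{\zeta'}|\le\xi$, and the triangle inequality gives $w_\zeta\int|\pi_\zeta-\pi_{\zeta'}|\,da\le2\xi$ almost everywhere. Continuity and full support yield $\|\pi_\zeta-\pi_{\zeta'}\|\le2\xi/\{(1-\gamma)c_0\}$. Policies whose weight bridges lie in a common ball of radius $c_0(1-\gamma)u/4$ are therefore within distance $u$. ∎

### B Proofs of the Fast Rates

**Lemma B.1.** *Under Assumption 3(a), $E_k\le3Bk_0e^{-k/k_0}$. Under Assumption 3(b), $E_k\le C'k^{-\beta}$.*

*Proof.* Consider Assumption 3(a), and translate so that $0\in Z$. Let $\varphi$ map the unit disc conformally onto $\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<\rho/D\}$. Normalize it so that $\varphi(0)=0$ and $\varphi(\vartheta)=1$ for some $\vartheta\in(0,1)$. The number $\vartheta$ depends only on $D/\rho$.

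For $\zeta\in Z$, convexity places $\varphi(z)\zeta$ within distance $\rho$ of $Z$. Cauchy's estimate gives
$$
\pi_{\varphi(z)\zeta}=\sum_{j\ge0}c_j(\zeta)z^j,\qquad\|c_j(\zeta)\|\le M.
$$
Each $c_j$ is a kernel-valued polynomial of degree at most $j$. Indeed, the Taylor term of $\pi$ of degree $i$ is multiplied by $\varphi(z)^i=O(z^i)$.

Put $h=1-\gamma$. Let $m\ge1$ be the least integer such that
$$M\vartheta^{m/2}/(1-\sqrt\vartheta)\le h/8\qquad\text{and}\qquad e^{1/m}\le\vartheta^{-1/2}.$$
Then $8m/h\le k_0$ for a suitable $C_\Pi$. Define
$$
\Gamma_\zeta(z)=z^m\sum_{j\le m}\vartheta^jc_j(\zeta)+\sum_{j>m}z^j\vartheta^jc_j(\zeta),
$$
so that $\Gamma_\zeta(1)=\pi_\zeta$. Since $\|\pi_\zeta\|=1$, the first sum has norm at most $1+h/8$. For $|z|\le e^{1/k_0}$ we have $|z|\vartheta\le\sqrt\vartheta$, and hence
$$
\|\Gamma_\zeta(z)\|\le e^{h/8}(1+h/8)+h/8\le1+h/2 .
$$

Expand $\mathcal J(\Gamma_\zeta(z))=\sum_jb_j(\zeta)z^j$. The series $\Gamma_\zeta$ has no constant term, and its coefficient of $z^j$ has degree at most $j$ in $\zeta$. Each term of $\mathcal J$ is multilinear in the copies of $\pi$, so $b_j$ is a polynomial of degree at most $j$. By (S.1) and Cauchy's estimate, $|b_j|\le3Be^{-j/k_0}$ on $Z$. The real part of $\sum_{j\le k}b_j$ thus approximates $J$ within $3Bk_0e^{-k/k_0}$.

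Now consider Assumption 3(b). By (S.1) and Cauchy's estimates, every derivative of $\mathcal J$ is bounded on the unit ball. The chain rule then bounds the $\beta$-Hölder norm of $J$. Whitney's theorem extends $J$ to a compactly supported function with comparable Hölder norm (Stein, 1970, Chapter VI). Jackson's theorem approximates such a function on a compact set within $Ck^{-\beta}$ times its norm (Bagby et al., 2002). ∎

**Proof of Theorem 4.2.** We use two classical inequalities for a polynomial $P$ of degree at most $k$.

* *Bernstein's inequality* states that $|P'(0)|\le k\sup_{[-1,1]}|P|$ in one variable (DeVore and Lorentz, 1993, Chapter 4). Restricting to lines shows that if $|P|\le1$ on a ball of radius $r$, then $\|\nabla P\|_2\le2k/r$ on the concentric ball of radius $r/2$.
* *Markov's inequality* on a convex body of minimal width $w$ states that $\sup\|\nabla P\|_2\le4k^2\sup|P|/w$ (Wilhelmsen, 1974). Under Assumption 5(b), $w\ge2r$.

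Choose $k\ge1$ with $E_k\le\varepsilon$. For $i=1,2$, put
$$
G_i=k^i\varepsilon+\sum_{j\ge0}(2^jk)^iE_{2^jk}.
$$
As in Bernstein's proof of the inverse approximation theorem, decompose
$$
\hat g-J=(\hat g-P_k)-\sum_{j\ge0}(P_{2^{j+1}k}-P_{2^jk}).
$$
By (S.2), the first term has degree at most $k$ and is bounded by $4\varepsilon$ on $Z_c$. The $j$th summand has degree at most $2^{j+1}k$ and is bounded by $2E_{2^jk}$ on $Z$.

Apply the two inequalities term by term. If a ball of radius $r$ is covered, then $\hat g-J$ is $8G_1/r$-Lipschitz on the concentric ball of radius $r/2$. Under Assumption 5(b), it is $16G_2/r$-Lipschitz on $Z$. Set $\Lambda_0=16G_1/r$ under Assumption 5(a), and $\Lambda_0=16G_2/r$ under Assumption 5(b).

Let $\zeta^*$ be a point of $Z^*$ nearest to $\hat\zeta$, and let $d_*=\|\hat\zeta-\zeta^*\|_2$. Since $\zeta^*\in Z_c\subset\hat Z$,
$$
\operatorname{Reg}(\hat\zeta)\le(\hat g-J)(\hat\zeta)-(\hat g-J)(\zeta^*).
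$$
The right side is at most $\Lambda_0d_*$ under Assumption 5(b), and also under Assumption 5(a) if $d_*\le r/2$. In the remaining case, Theorem 4.1 gives $\operatorname{Reg}(\hat\zeta)\le8\varepsilon\le16\varepsilon d_*/r\le\Lambda_0d_*$. Therefore
$$
\mu d_*^\theta\le\operatorname{Reg}(\hat\zeta)\le\Lambda_0d_*,
$$
which implies $\operatorname{Reg}(\hat\zeta)\le(\Lambda_0^\theta/\mu)^{1/(\theta-1)}$.

It remains to show that $\Lambda_0\le\Lambda$ for a suitable $k$. Under Assumption 3(a), take $k=\lceil\ell\rceil$. Since $\varepsilon\ge3B/\sqrt N$, Lemma B.1 gives
$$
E_{2^jk}\le\varepsilon(e+k_0\sqrt N)^{1-2^j}\le\varepsilon e^{1-2^j}.
$$
Thus $E_k\le\varepsilon$ and $G_i\le C\ell^i\varepsilon$. Under Assumption 3(b), take $k=\lceil(C'/\varepsilon)^{1/\beta}\rceil$. Then $E_{2^jk}\le2^{-j\beta}\varepsilon$, so $G_1\le C_\beta k\varepsilon$ because $\beta>1$. This proves all three cases, and the Lipschitz bound gives the gradient statement. ∎

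**Proof of Corollary 4.1.** The function $\operatorname{Reg}$ is real analytic near $Z$, and its zero set in $Z$ is $Z^*$. Łojasiewicz's inequality states that such a function, on a compact semialgebraic set, dominates $\mu\operatorname{dist}(\cdot,Z^*)^\theta$ in absolute value for some $\mu,\theta>0$ (Bierstone and Milman, 1988, Theorem 6.4). Since $Z$ is bounded, we may take $\theta\ge2$. Theorem 4.2(ii) gives the claim for every $c<1/(2\theta-2)$. ∎

### C Proof of the Lower Bounds

We build two environments that differ in a single confounded causal effect. That effect reaches the reward through $k$ observed transitions, so its contribution to $J$ can oscillate like a polynomial of degree $k$. If the contribution has size $(nT)^{-1/2}$, a proxy of that strength supports bounded bridges but cannot distinguish the environments.

For a function $\phi$ of the action, write $\bar\phi(\zeta)=\int\phi\,\pi_\zeta\,da$. In the Hölder class, the initial law and the transition kernel will set the coordinate $\omega$ to one fixed value, and we omit it from the notation.

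Let $b$ be the uniform density for the Beta and Hölder classes, and the $\mathrm N(0,4)$ density for the Gaussian class. In each case $\pi_\zeta/b$ is bounded and Lipschitz in $\zeta$, uniformly in $(o,a)$. Fix $\sigma:\mathcal A\to\{\pm1\}$ with $\int\sigma b=0$, and put
$$\eta=\frac1{4\sqrt{nT}}.$$

**Lemma C.1.** *Fix bounded functions $r_0$ and $\psi$ of the action. Let $\phi_1,\dots,\phi_k$ be bounded by $1/2$, each of the form $d+d'\psi$ with $|d|,|d'|\le1$. Let $|\varrho|\le2^{-k}$, and suppose that*
$$
\Delta(\zeta)=\varrho\,(\gamma/2)^{k+1}\prod_{j=1}^k\bar\phi_j(\zeta)
$$
*satisfies $\sup_Z|\Delta|\le\eta$. Then there are two environments with the following properties.*

*(a) Their values satisfy $(1-\gamma)J_i=\bar r_0+\alpha_i\Delta/2$, where $\alpha_1=1/16$ and $\alpha_2=1/6$.*

*(b) Both satisfy mixing sampling with $t_{\rm mix}=4$, Assumptions 1 and 2, and $Z_c=Z$. The classes $\mathcal Q,\mathcal F$ and the bound $R_{\max}$ depend only on $(\Pi,r_0,\psi,\gamma)$.*

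*(c) The laws of the two data sets are within total variation distance $1/2$.*

*Proof.* **Construction.** Take $(\tau,\lambda)=(1/2,1/3)$ in environment 1 and $(\tau,\lambda)=(1/3,1/2)$ in environment 2. In both, $\tau\lambda=1/6$. Define
$$
\Upsilon(s,a)=\frac{\lambda-s\sigma(a)}{12\tau(1-\lambda^2)},\qquad\alpha=\frac{\lambda}{12\tau(1-\lambda^2)}.
$$
Then $|\Upsilon(\pm1,a)|\le1/2$, and $\alpha=\alpha_i$ in environment $i$. Set $\phi_j=0$ for $j>k$.

The observed state is $O_t=(L_t,U_t,Y_t)$, with a level $L_t\in\{0,1,\dots\}$. The variables $S_t,W_t,U_t,Y_t$ take values in $\{\pm1\}$, so their conditional laws are determined by their conditional means. Initially $S_0,L_0,U_0,Y_0$ are independent, the three signs have mean zero, and $\mathbb P(L_0=j)=2^{-j-1}$. Let
$$
\mathbb E[W_t\mid S_t,O_t]=\eta S_t,\qquad\pi^b(a\mid s,o)=b(a)\{1+\lambda s\sigma(a)\},\qquad R_t=r_0(A_t)+\varrho Y_t1\{L_t=k+1\}.
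$$
The next state is generated as follows, using independent randomness.

* The level $L_{t+1}$ equals $0$ or $L_t+1$, each with probability $1/2$.
* The sign $U_{t+1}$ has mean zero, and $S_{t+1}$ has mean $\tau U_t$.
* The sign $Y_{t+1}$ has mean zero if $L_{t+1}=0$. It has mean $\Upsilon(S_t,A_t)$ if $L_{t+1}=1$, and mean $Y_t\phi_j(A_t)$ if $L_{t+1}=j+1\ge2$.

Under the behavior policy and every target policy, $L_t$ keeps its initial law. Moreover, $U_t$ has mean zero and is independent of $(S_t,L_t,Y_t,A_t)$. Hence $(U_t,S_{t+1})$ is independent of $O_{t+1}$, and $S_{t+1}$ has mean zero.

Under the behavior policy, $\mathbb E[S_t\sigma(A_t)]=\lambda$, so $\mathbb E\Upsilon(S_t,A_t)=0$. Induction gives $\mathbb E[Y_t\mid L_t]=0$, and the initial law is invariant. Each of the eight states at level zero is reached in one step with probability at least $1/32$. The chain therefore contracts total variation by $3/4$, and we may take $t_{\rm mix}=4$.

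**Values.** Under $\pi_\zeta$, each action is drawn independently of the past. Call the term $\varrho Y_t1\{L_t=k+1\}$ the bonus. A *run* starts at a visit to level zero and ends just before the next visit.

A run reaches level $k+1$ with probability $2^{-k-1}$. If it starts with hidden state $s$ and action $a$, the mean of $Y$ at that level is $\Upsilon(s,a)\prod_{j\le k}\bar\phi_j$. Its expected discounted bonus is therefore $\Upsilon(s,a)\Delta(\zeta)$.

At each time a run starts with probability $1/2$, independently of $(S_t,A_t)$, and $\mathbb E_{\pi_\zeta}\Upsilon(S_t,A_t)=\alpha$. Any bonus before the first run has mean zero because $Y_0$ does. This proves (a).

**$Q$-bridges.** Write $o=(l,u,y)$. Separating the current run from later runs shows that the latent action value is
$$
r_0(a)+\gamma J(\zeta)-\frac{\gamma\Delta(\zeta)\bar\sigma(\zeta)}{24(1-\lambda^2)}\,u+1\{l=0\}\Upsilon(s,a)\Delta(\zeta)+y\,v_l(a).
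$$
Here $v_{k+1}=\varrho$,
$$
v_l(a)=\varrho(\gamma/2)^{k+1-l}\phi_l(a)\prod_{l<j\le k}\bar\phi_j(\zeta)\qquad(1\le l\le k),
$$
and $v_l=0$ otherwise. The term in $u$ comes from a run starting at the next step, whose hidden state has mean $\tau u$.

This expression is affine in $s$. Replacing $s$ by $w/\eta$ therefore gives a $Q$-bridge. Since $|\Delta|\le\eta$ and $|\varrho|\le2^{-k}$, the bridge lies in the class $\mathcal Q$ of all functions
$$
r_0(a)+c_1+c_2u+1\{l=0\}\{c_3+c_4w\sigma(a)\}+y\{d_l+d_l'\psi(a)\}
$$
with $|c_j|\le(1+\|r_0\|_\infty)/(1-\gamma)$ and $|d_l|,|d'_l|\le2^{1-l}$.

**Weight bridges.** For $l\ge1$, we have $\mathbb E_{\pi_\zeta}[Y_t\mid L_t=l]=1\{t\ge l\}\,\alpha\prod_{j<l}\bar\phi_j$. Hence
$$
d^\zeta(s,o,a)=\tfrac12\nu_O(o)(1+ym_l)\pi_\zeta(a\mid o),\qquad m_0=0,\quad m_l=\alpha\gamma^l\prod_{j<l}\bar\phi_j(\zeta),
$$
and $|m_l|\le2^{-l}$. The behavior density is $\tfrac12\nu_O(o)b(a)\{1+\lambda s\sigma(a)\}$. Also $\mathbb E[U_{t-1}\mid S_t,O_t,A_t]=\tau S_t$.

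Since $(1+\lambda s\sigma)^{-1}=(1-\lambda s\sigma)/(1-\lambda^2)$, the function
$$
e^\zeta(H_t)=\frac{\pi_\zeta(A_t\mid O_t)}{b(A_t)}\,(1+Y_tm_{L_t})\,\frac{1-\lambda\sigma(A_t)U_{t-1}/\tau}{1-\lambda^2}
$$
satisfies (3.1). Writing $u^-$ for the previous value of $U$, it lies in the class $\mathcal F$ of all functions
$$
(\pi_\zeta/b)(1+ym_l)(c+c'\sigma u^-),\qquad\zeta\in Z,\quad|m_l|\le2^{-l},\quad|c|,|c'|\le2 .
$$

Both classes are uniformly bounded. At accuracy $\xi$, only $O(\log(2/\xi))$ of their parameters matter. Their entropies are thus $O(\log^2(2/\xi))$, and that of $\Pi$ is $O(\log(2/\xi))$. Taking $R_{\max}=1+\|r_0\|_\infty$ proves (b).

**Indistinguishability.** Rewards are the same function of the other observations in both environments, so we may ignore them. Given the observed history through $O_t$, the hidden state has mean $\tau u^-$. Here $u^-=U_{t-1}$ for $t\ge1$, and $u^-=0$ for $t=0$.

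Use the following common reference law for $(W_t,A_t,O_{t+1})$. The proxy has mean zero, the action has density $b$, and $O_{t+1}$ is generated as above, except that $Y_{t+1}$ has mean zero when $L_{t+1}=1$. Put
$$
v=\tfrac16-\tfrac1{12}Y_{t+1}1\{L_{t+1}=1\}\in[\tfrac1{12},\tfrac14].
$$
Because $(1+\lambda s\sigma)(\lambda-s\sigma)=-(1-\lambda^2)s\sigma$, the density given $S_t=s$ is
$$
(1+\eta ws)(1+s\sigma(a)v/\tau)\ge1/8 .
$$
Averaging over $s$ gives
$$
1+u^-\sigma(a)v+\eta w\{\tau u^-+\sigma(a)v/\tau\}.
$$
Only the last term depends on the environment, and its two values differ by at most $\eta(1/6+1/4)\le\eta/2$. The conditional $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is at most $2\eta^2$. The same bound holds for the final proxy $W_{T+1}$, whose density is $1+\eta w\tau U_T$.

By the chain rule, the total Kullback–Leibler divergence is at most $2n(T+2)\eta^2\le3/8$. Pinsker's inequality proves (c). ∎

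The next lemma shows how far a small oscillation moves the optimum.

**Lemma C.2.** *Let $\theta\ge2$ be even, let $I$ be $[-1,1]$ or $[0,1]$, and let $I_0=[0,1/(2\omega)]$ with $\omega\ge1$. Let $g:I\to[-1,1]$ be continuously differentiable with $g(0)=0$. Suppose that $g$ is concave on $I_0$, that $\omega/2\le g'\le\omega$ there, and that $g\le0$ on $I\cap(-I_0)$.*

*For $0<\xi\le(4\omega)^{-\theta}$, the function $F(z)=-z^\theta+\xi g(z)$ has a maximizer $z_\xi\in I_0$ satisfying*
$$
\frac{\xi\omega}{2\theta}\le z_\xi^{\theta-1}\le\frac{\xi\omega}\theta,\qquad F(z_\xi)-F(z)\ge2^{-\theta}|z-z_\xi|^\theta\quad(z\in I).
$$

*Proof.* The derivative $F'$ is positive at zero and negative at $1/(2\omega)$. It has a zero $z_\xi$ between them, and $\theta z_\xi^{\theta-1}=\xi g'(z_\xi)$ gives the first bounds.

For $z\in I_0$, concavity of $g$ gives
$$
F(z_\xi)-F(z)\ge\int_{z_\xi}^z\theta(v^{\theta-1}-z_\xi^{\theta-1})\,dv\ge|z-z_\xi|^\theta .
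$$
The last step uses $|v^{\theta-1}-z_\xi^{\theta-1}|\ge|v-z_\xi|^{\theta-1}$ for nonnegative arguments. Taking $z=0$ shows that $F(z_\xi)\ge z_\xi^\theta$.

For $z\notin I_0$, either $g(z)\le0$, or $|z|>1/(2\omega)$ and so $\xi\le z^\theta/2$. In both cases $F(z)\le-z^\theta/2$. Therefore
$$F(z_\xi)-F(z)\ge(z_\xi^\theta+z^\theta)/2\ge2^{-\theta}|z-z_\xi|^\theta.\qquad∎$$

**Proof of Theorem 4.3.** Put $x(\zeta)=\zeta$ for the Beta and Hölder classes, and $x(\zeta)=\sin\zeta/\sin1$ for the Gaussian class. This is a bi-Lipschitz bijection of $[-1,1]$.

Every polynomial in $x(\zeta)$ equals $\bar\phi(\zeta)$ for some bounded $\phi$. For the Beta and Hölder classes, this holds because $\mathbb E_{\pi_\zeta}|A|^j=\prod_{i=0}^{j-1}(3+\zeta+i)/(6+i)$ has degree exactly $j$. For the Gaussian class, it follows from $\mathbb E_{\pi_\zeta}e^{\mathrm ijA}=e^{-j^2/2}e^{\mathrm ij\zeta}$.

Set $z=x(\zeta)$ in cases (i) and (iii), and $z=\{1-x(\zeta)\}/2$ in case (ii). Choose $r_0$ with $\bar r_0=-z^\theta$. We now arrange that $\Delta=\eta g(z)$, where $g$ satisfies Lemma C.2 with $\omega\asymp\Omega$.

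*Cases (i) and (ii).* Choose $\psi$ with $\bar\psi=x$, and put $K=2\|\psi\|_\infty+2$. Let $k$ be the largest odd integer satisfying
$$
\eta\,(2/\gamma)(8K/\gamma)^k\le1. \tag{S.3}
$$
Then $k\asymp\log(nT)$. Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$.

In case (i), take $g(z)=\sin(k\arcsin z)=\pm\mathsf T_k(x)$ and $\omega=k$. On $I_0$, write $z=\sin u$, so that $0\le u\le\pi/(4k)$. Then
$$g'(z)=k\cos(ku)/\cos u\in[k/2,k].$$
Since $g$ is odd, it is nonpositive on $-I_0$.

In case (ii), take $g(z)=\{1-\mathsf T_k(x)\}/2$ and $\omega=k^2$. On $I_0$, write $z=\sin^2u$, so that again $0\le u\le\pi/(4k)$. Then $g(z)=\sin^2(ku)$, and
$$g'(z)=k\sin(2ku)/\sin(2u)\in[k^2/2,k^2].$$

Both derivatives are nonincreasing on $I_0$, because $\tan(kv)\ge k\tan v$ for $0\le kv<\pi/2$. In both cases $g=c_k\prod_{j=1}^k(x-x_j)$, with $|c_k|\le2^k$ and all $x_j\in[-1,1]$. Take
$$
\phi_j=(\psi-x_j)/K,\qquad\varrho=\eta c_kK^k(2/\gamma)^{k+1}.
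$$
Then $\Delta=\eta g$, and (S.3) gives $|\varrho|\le2^{-k}$. For large $nT$ we also have $\eta\le(4\omega)^{-\theta}$.

*Case (iii).* Fix the extra observed coordinate at $\omega=\lfloor c_1\eta^{-1/\max\{\beta,\theta\}}\rfloor$. Take
$$
k=1,\qquad\psi=\operatorname{sign},\qquad\phi_1=\psi/2,\qquad\varrho=8\eta\omega^\beta/\gamma^2 .
$$
Then $\Delta=\eta g$ with $g(z)=\sin(\omega z)$, which satisfies the conditions of Lemma C.2. For $c_1=\gamma^2/16$, we have $\varrho\le1/2$ and $\eta\le(4\omega)^{-\theta}$.

*Conclusion.* Lemma C.1 gives two environments with
$$(1-\gamma)J_i=-z^\theta+(\alpha_i\eta/2)\,g(z).$$
By Lemma C.2 and the bi-Lipschitz property, both satisfy Assumption 4 with $\mu$ independent of $(n,T)$. In cases (i) and (iii), the optimal $\zeta$ lies in $[0,1/2]$, so Assumption 5(a) holds with $r=1/2$. Assumption 5(b) holds in all cases.

The two maximizers satisfy $z_1^{\theta-1}\le\eta\omega/(32\theta)$ and $z_2^{\theta-1}\ge\eta\omega/(24\theta)$. Hence
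$$
z_2-z_1\ge c_\theta(\eta\omega)^{1/(\theta-1)}.
$$
The events $\{|z(\tilde\zeta)-z_i|<(z_2-z_1)/2\}$, $i=1,2$, are disjoint. By Lemma C.1(c), for some $i$ the $i$th event fails with probability at least $1/4$ in environment $i$. When it fails, Lemma C.2 gives
$$
\operatorname{Reg}(\tilde\zeta)\ge4^{-\theta}(z_2-z_1)^\theta\ge c\,\big(\Omega/\sqrt{nT}\big)^{\theta/(\theta-1)}.
$$

Finally, in case (i),
$$J_2'(0)-J_1'(0)=\frac{(\alpha_2-\alpha_1)\,\eta k\,x'(0)}{2(1-\gamma)}\asymp\frac{\log(nT)}{\sqrt{nT}}.$$
The same two-point argument proves the gradient bound. ∎
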